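\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Propn}{Proposition}[section]
\newtheorem{Cor}{Corollary}[section]

\newcommand{\hopt}{h_{\text{opt}}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\done}{\hfill\ensuremath{\Box}}

\begin{document}

\title{A Short Convergence Proof for an Adaptive Sequential Monte Carlo Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The adaptive sequential Monte Carlo sampler of \cite{ft} learns a tuning parameter by repeatedly reweighting a distribution over its values. Their main theorem says that this distribution tends to a point mass on the optimal value. This paper proves the theorem in a few lines, by showing that each reweighting eventually reduces the odds of poor values against good ones by a fixed factor. No rate of convergence and no differentiability are needed. As in the original proof, uniqueness of the optimum has to mean that it is well separated. An example shows that the statement is false if it means only that a single point attains the maximum, and the cases in which it then remains true are characterised.
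\end{abstract}

\section{Introduction}

A sequential Monte Carlo (SMC) sampler carries a population of particles through a sequence of targets, using MCMC moves to keep the population diverse \citep{chopin,delmoral}. These moves have to be tuned. In the adaptive SMC (ASMC) algorithm of \cite{ft}, every particle is given its own tuning parameter, and the parameters are resampled in favour of those that produced good moves. The main justification for the method is their Theorem 4.1: with infinitely many particles, if the performance of each tuning settles down over time, then the distribution of tunings concentrates on the best one. Statements and numbering from that paper refer throughout to the arXiv version.

After $t$ steps the density of the tunings involves a product of $t$ different weights. The original proof has two parts. The first writes the product as $\exp\{tf_t\}$ and obtains a rate of convergence for the average log--weight $f_t$, by a Taylor expansion and a summation of errors. The second uses local concavity and three nested intervals to compare integrals of $\exp\{tf_t\}$. General concentration results can take the place of the second part. The closest is Theorem 3 of \cite{miller} on generalised posteriors, which follows the pattern of \cite{schwartz}; see also Proposition 5.1 of \cite{lember}. This route, the shortest earlier one known to the present author, still has two stages: the averaged weights must be shown to converge, and the concentration result must be proved. Further related work includes \cite{zhang}, on repeated proportional selection with an objective that does not change over time.

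The purpose of this paper is to show that the product need not be analysed at all. If the ratio of the masses of two sets is followed one step at a time, then only the current weight has to be bounded, and errors never accumulate. The ingredients are classical. Comparing a good set with a poor one is the basis of Laplace's method and of the proofs of \cite{schwartz} and \cite{ft}. That selection multiplies the odds of two types by their relative fitness is textbook population genetics \citep{crow}. What is offered here is the observation that this one step identity is enough for the whole theorem.

Section \ref{sect:model} sets out the recursion and the statement to be proved. The complete proof is in Section \ref{sect:theory} and relies on no cited result. Section \ref{sect:sep}, which the proof does not use, examines the sense in which the optimum must be unique. Some extensions are noted in Section \ref{sect:discuss}.

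\section{Model\label{sect:model}}

\subsection{The Adaptive SMC Sampler}

Let $\pi(h)$ be the initial density of the tuning parameter and $\cH\subseteq\real$ its support, so that every neighbourhood of a point of $\cH$ has positive probability. A density and its probability measure will share a symbol, and all sets and functions are Borel measurable. The performance of the tuning $h$ at time $t$, for example its expected square jumping distance, is a bounded function $g^{(t)}(h)\geq0$. For a constant $a>0$, the density of the tunings after $t$ steps is defined by
\begin{equation*}
   \pi^{(t)}(h)\propto\pi(h)\prod_{s=1}^t\bigl(a+g^{(s)}(h)\bigr).
\end{equation*}
Equivalently, $\pi^{(0)}=\pi$ and
\begin{equation}\label{eq:rec}
   \pi^{(t)}(h)\propto\bigl(a+g^{(t)}(h)\bigr)\,\pi^{(t-1)}(h).
\end{equation}
The weights are positive, so $\pi^{(t)}(A)>0$ for all $t$ whenever $\pi(A)>0$.

\subsection{The Convergence Statement\label{sect:statement}}

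Theorem 4.1 of \cite{ft} concerns a function $g:\cH\to[0,\infty)$ such that:
\begin{description}
   \item[(H1)] $\sup_{\cH}|g^{(t)}-g|\leq k_gt^{-\alpha}$ for some $k_g>0$ and $\alpha\in(0,1)$;
   \item[(H2)] $g$ has a unique global maximum, at an interior point $\hopt$ of $\cH$;
   \item[(H3)] $g$ is twice differentiable on an interval around $\hopt$.
\end{description}
These imply the boundedness assumed above, since $g^{(t)}\leq g(\hopt)+k_g$. The conclusion is that $\pi^{(t)}$ tends to the Dirac mass at $\hopt$, that is,
\begin{equation*}
   \pi^{(t)}(B_\delta)\to0\ \text{ for all }\delta>0,\qquad\text{where } B_\delta=\{h\in\cH:|h-\hopt|\geq\delta\}.
\end{equation*}

Uniqueness in (H2) must be taken in the sense familiar from M--estimation, that the maximum is \emph{well separated} \citep[Section 5.2]{vdv}:
\begin{equation}\label{eq:sep}
   \sup_{B_\delta}g<g(\hopt)\qquad\text{for all }\delta>0.
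\end{equation}
The original proof uses it in this sense: (\ref{eq:sep}) is the positivity of the constant $\epsilon_2$ in Part 2 of their Appendix B, which is there inferred from uniqueness. The inference is valid if, for example, $\cH$ is compact and $g$ is continuous, because the supremum over a non--empty $B_\delta$ is then attained. It is not valid in general, and without (\ref{eq:sep}) the statement is false (Proposition \ref{propn:example}).

\section{Theoretical Results\label{sect:theory}}

The effect of a single reweighting is bounded in Section \ref{sect:one}, and the bound is iterated in Section \ref{sect:many}.

\subsection{One Step Reduction of the Odds\label{sect:one}}

\begin{Lem}\label{lem:odds}
Let $A,B\subseteq\cH$ with $\pi(A)>0$, and let $0\leq b<c$. If $g^{(t)}\leq b$ on $B$ and $g^{(t)}\geq c$ on $A$, then
\begin{equation*}
   \frac{\pi^{(t)}(B)}{\pi^{(t)}(A)}\leq\frac{a+b}{a+c}\cdot\frac{\pi^{(t-1)}(B)}{\pi^{(t-1)}(A)}.
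\end{equation*}
\end{Lem}
\textbf{Proof:} The weight in (\ref{eq:rec}) multiplies the mass of $B$ by at most $a+b$ and the mass of $A$ by at least $a+c$. The normalising constant cancels in the ratio.\done

\subsection{Convergence to the Optimal Tuning\label{sect:many}}

\begin{Thm}\label{thm:main}
Suppose that $g^{(t)}\to g$ uniformly on $\cH$, and that $g$ has a global maximum at $\hopt\in\cH$ and is continuous at that point. Then $\pi^{(t)}(B)\to0$ geometrically fast for every $B\subseteq\cH$ with $\sup_Bg<g(\hopt)$. In particular, if the maximum is unique in the sense of (\ref{eq:sep}), then $\pi^{(t)}$ tends to the Dirac mass at $\hopt$.
\end{Thm}
\textbf{Proof:} Choose positive numbers $b$ and $c$ with $\sup_Bg<b<c<g(\hopt)$. By continuity, $\hopt$ has a neighbourhood $A$ in $\cH$ with $\inf_Ag>c$, and $\pi(A)>0$ because $\hopt$ is in the support. By uniform convergence there is a $T$ such that, for all $t>T$, $g^{(t)}\leq b$ on $B$ and $g^{(t)}\geq c$ on $A$. Applying Lemma \ref{lem:odds} at times $T+1,\ldots,t$ gives
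\begin{equation*}
   \pi^{(t)}(B)\leq\frac{\pi^{(t)}(B)}{\pi^{(t)}(A)}\leq\left(\frac{a+b}{a+c}\right)^{t-T}\frac{\pi^{(T)}(B)}{\pi^{(T)}(A)}\longrightarrow0.
\end{equation*}
For the last assertion take $B=B_\delta$.\done

\bigskip
This proves the statement of Section \ref{sect:statement}, since (H1) implies uniform convergence and (H3) implies continuity at $\hopt$.

\section{Results on the Separation Condition\label{sect:sep}}

In this section (H2) is given its weakest reading, namely that $g(h)<g(\hopt)$ for $h\neq\hopt$. Section \ref{sect:example} shows that the Dirac limit can then fail, and Section \ref{sect:exact} determines what remains true.

\subsection{A Counterexample\label{sect:example}}

Failure is possible even for a smooth objective that does not change with time.

\begin{Propn}\label{propn:example}
Let $\cH=\real$, $a=1$, $\pi(h)=e^{-|h|}/2$ and $g^{(t)}(h)=g(h)=1-h^2e^{-h^2}$ for all $t$. Then (H1)--(H3) hold with $\hopt=0$, but $\pi^{(t)}([-1,1])\to0$.
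\end{Propn}
\textbf{Proof:} See Appendix \ref{app:example}.\done

\bigskip
This objective does arise from MCMC kernels. Take a univariate target with variance $\sigma^2$, and let the kernel with tuning $h$ draw afresh from the target with probability $g(h)/2$ and otherwise stay still. Its expected square jumping distance, in units of $\sigma^2$, is $g(h)$.

\subsection{Convergence Without Separation\label{sect:exact}}

In the example the mass escapes to distant tunings that perform almost as well as $\hopt$. Performance is in fact always asymptotically optimal.

\begin{Cor}
Under the assumptions in the first sentence of Theorem \ref{thm:main}, and hence under (H1)--(H3), $\int g(h)\pi^{(t)}(h)\rmd h\to g(\hopt)$.
\end{Cor}
\textbf{Proof:} Apply the theorem to $B=\{h:g(h)\leq g(\hopt)-\epsilon\}$ for each $\epsilon>0$, and use $0\leq g\leq g(\hopt)$.\done

\bigskip
For the Dirac limit itself there are exact conditions. Part (i) below shows that, apart from null sets, (\ref{eq:sep}) cannot be weakened in Theorem \ref{thm:main}. Part (ii) identifies all cases in which (H1) guarantees the limit.

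\begin{Propn}\label{propn:exact}
Fix $a>0$, $\pi$, and a function $g\geq0$ that has a global maximum at $\hopt\in\cH$ and is continuous there. Let $\bar\pi^{(t)}(h)\propto\pi(h)(a+g(h))^t$.
\begin{enumerate}
   \item[(i)] The Dirac limit holds for every sequence $g^{(t)}$ converging uniformly to $g$ if and only if (\ref{eq:sep}) holds with the $\pi$--essential supremum in place of the supremum.
   \item[(ii)] Fix $\alpha\in(0,1)$. The Dirac limit holds for every sequence satisfying (H1) with this $\alpha$ and some $k_g$ if and only if $\exp\{Kt^{1-\alpha}\}\,\bar\pi^{(t)}(B_\delta)\to0$ for all $K,\delta>0$.
\end{enumerate}
\end{Propn}
\textbf{Proof:} See Appendix \ref{app:exact}.\done

\section{Discussion\label{sect:discuss}}

The convergence of ASMC has been reduced to a single inequality for the odds of two sets. The logarithms, Taylor expansion, averaging and concavity argument of the original proof are all absent, and so are the assumptions that they required. Whatever happens before time $T$ enters only through one finite constant.

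The proof of Theorem \ref{thm:main} uses no special property of the real line, and applies unchanged to a probability measure on a metric space. It therefore covers vector tuning parameters, an extension indicated by \cite{ft}, as well as the joint choice of a kernel and its tuning. Positivity of $a$ is needed there only to keep the weights positive. Hence the theorem also holds for $a=0$, the value used in their mixture simulations, provided each $g^{(t)}$ is positive $\pi$--almost everywhere.

Like the original theorem, these results describe the recursion (\ref{eq:rec}), which corresponds to infinitely many particles and no noise added to the resampled tunings. No claim is made about the algorithm with a finite number of particles.

\appendix

\section{Proof of Proposition \ref{propn:example}\label{app:example}}

Put $u(h)=h^2e^{-h^2}$. This function is smooth, takes values in $[0,1/e]$ and vanishes only at $0$, so $g=1-u$ satisfies (H1)--(H3). The density $\pi^{(t)}$ is proportional to
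\begin{equation*}
   p_t(h)=e^{-|h|}\bigl(1-u(h)/2\bigr)^t.
\end{equation*}
On $[-1,1]$ one has $u(h)\geq h^2/e$, and therefore
\begin{equation*}
   \int_{-1}^1p_t(h)\rmd h\leq\int_\real\exp\{-th^2/(2e)\}\rmd h\leq5t^{-1/2}.
\end{equation*}
Let $r_t=\sqrt{2\log t}$. Since $h^2\leq e^{h^2/2}$, for $|h|\geq r_t$ one has $u(h)\leq e^{-h^2/2}\leq1/t$, and then $(1-u(h)/2)^t\geq1/2$ by Bernoulli's inequality. Thus
\begin{equation*}
   \int_\real p_t(h)\rmd h\geq\frac12\int_{|h|\geq r_t}e^{-|h|}\rmd h=e^{-r_t}.
\end{equation*}
Dividing gives $\pi^{(t)}([-1,1])\leq5\exp\{\sqrt{2\log t}-\frac12\log t\}\to0$.\done

\section{Proof of Proposition \ref{propn:exact}\label{app:exact}}

Write $m=g(\hopt)$ and $U_\delta=\cH\setminus B_\delta$, so that $\pi(U_\delta)>0$. Let $\I_\delta$ be the indicator function of $B_\delta$.

\bigskip\noindent\textbf{Part (i)}

For sufficiency, apply Theorem \ref{thm:main} to $B_\delta$ with a $\pi$--null set removed. That set is also null for every $\pi^{(t)}$.

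For necessity, suppose that the essential supremum of $g$ on some $B_\delta$ equals $m$. Then $A_k=\{h\in B_\delta:g(h)>m-1/k\}$ has $\pi(A_k)>0$ for each $k\geq1$. Divide time into consecutive non--empty blocks, and in the $k$th block put $g^{(t)}=g+(2/k)\I_\delta$. During this block $g^{(t)}\leq m$ on $U_\delta$ and $g^{(t)}\geq m+1/k$ on $A_k$. By Lemma \ref{lem:odds}, the ratio $\pi^{(t)}(U_\delta)/\pi^{(t)}(A_k)$ falls below $1/2$ after finitely many steps, and the block is ended at such a time. The resulting sequence converges uniformly to $g$, but $\pi^{(t)}(B_\delta)>1/2$ at the end of every block.

\bigskip\noindent\textbf{Part (ii)}

Let $S_t=\sum_{s=1}^ts^{-\alpha}$, so that $t^{1-\alpha}\leq S_t\leq t^{1-\alpha}/(1-\alpha)$. Under (H1), both $(a+g^{(s)})/(a+g)$ and its reciprocal are at most $1+k_gs^{-\alpha}/a\leq\exp\{k_gs^{-\alpha}/a\}$. Hence
\begin{equation*}
   \pi^{(t)}(B_\delta)\leq\exp\{2k_gS_t/a\}\,\bar\pi^{(t)}(B_\delta),
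\end{equation*}
which gives sufficiency.

For necessity, fix $K,\delta>0$ and define $g^{(s)}$ by $a+g^{(s)}=(a+g)\exp\{Ks^{-\alpha}\I_\delta\}$. By convexity of the exponential, $0\leq g^{(s)}-g\leq(a+m)(e^K-1)s^{-\alpha}$, so (H1) holds. For this sequence,
\begin{equation*}
   \frac{\pi^{(t)}(B_\delta)}{\pi^{(t)}(U_\delta)}=e^{KS_t}\,\frac{\bar\pi^{(t)}(B_\delta)}{\bar\pi^{(t)}(U_\delta)}\geq\exp\{Kt^{1-\alpha}\}\,\bar\pi^{(t)}(B_\delta),
\end{equation*}
and the Dirac limit forces the left hand side to tend to $0$.\done

\end{document}
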